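\documentclass[aps,pre]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\trc}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Singular Values from Fewer Entries than Rows:\\
Detectability without a Threshold for Nondegenerate Low Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many random entries of an $n\times m$ matrix $XY^T$ of fixed rank $r$, with $m$ of order $n$, are needed to estimate its singular values when the distribution of the factors is unknown. Spectral methods need a number of entries above a threshold that is linear in $n$. We prove that $O(n^{1-c/r^4})$ entries give all the singular values and the rank, in time linear in the number of entries, provided the rows of the factors have bounded moments and do not concentrate on the zero set of a quartic form. This covers iid rows with any density having finite moments, however symmetric. For such rows the result also holds under additive iid noise of unknown law with eight moments. The exponent must tend to one with $r$: for iid rows with Schwartz densities that do not vanish at the origin, we show that the optimal exponent for the singular values lies between $1-1/r$ and $1-1/(2r+1)$. Without the quartic condition the linear scale returns: order $r\sqrt{nm}$ entries are needed to tell the Gaussian model of rank $r$ from a certain well-conditioned model of rank $r+1$.
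\end{abstract}

\maketitle

\section{Introduction}

A low rank matrix can be filled in from a small random sample of its entries \cite{CR,KMO}, but the sample must at least meet most rows and columns. Its rank and its singular values might be cheaper to obtain. Saade, Krzakala and Zdeborov\'a \cite{SKZ} asked how few entries allow the rank $r$ of an $n\times m$ matrix to be estimated. They proposed a non-parametric spectral method, MaCBetH, and predicted that for Gaussian factors it succeeds above $C(r)r\sqrt{nm}$ entries, with $C(r)\to1$ for large $r$. They left open the location of the information theoretic transition. Bordenave, Coste and Nadakuditi \cite{BCN} asked the same question for the singular values, and proved that each can be estimated above an explicit threshold of order $n$. We study these questions for fixed $r$ and $m$ of order $n$.

\medskip
Our first question is whether a transition exists at this scale. For \emph{nondegenerate} matrices it does not. These are the matrices whose factors have rows with bounded moments that do not concentrate on the zero set of a homogeneous polynomial of degree four. For all of them, one algorithm finds the rank and every singular value from $O(n^{1-c/r^4})$ entries (Theorem \ref{th:main}). In this regime almost all rows and columns are empty, and the revealed entries form a forest. Singular values are encoded by sums over cycles, so the content of the theorem is that \emph{trees determine cycles}. Repeated singular values and symmetric factors are allowed, and for the Gaussian model of \cite{SKZ} the same algorithm needs only $O(n^{6/7})$ entries at every rank. If the condition also holds for inhomogeneous polynomials, additive iid noise of unknown law with eight moments can be removed as well (Theorem \ref{th:noise}).

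\medskip
Our second question is how far below $n$ one can go. No fixed power of $n$ below one works for all ranks. For iid rows with unknown Schwartz densities that do not vanish at the origin, the singular values take $n^{1-\Theta(1/r)}$ entries (Theorems \ref{th:smooth} and \ref{th:lower}). Finally, we show that the scale predicted in \cite{SKZ} is necessary once degenerate matrices are admitted. An estimator that is right both on the Gaussian model and on a certain well-conditioned degenerate model needs order $r\sqrt{nm}$ entries (Theorem \ref{th:deg}).

\medskip
Sec.~\ref{sec:def} gives the model and discusses earlier work. Sec.~\ref{sec:algo} presents the algorithm and the identity behind it. The upper bounds are proved in Sec.~\ref{sec:analysis} and the lower bounds in Sec.~\ref{sec:limits}.

\section{Problem definition and relation to other works}
\label{sec:def}

Let $\M=XY^T$, where $X$ and $Y$ have rows $x_1,\dots,x_n$ and $y_1,\dots,y_m$ in $\R^r$. Each entry is revealed independently with a known probability $p=\epsilon/\sqrt{nm}$. The set $E$ of revealed positions has expected size $\epsilon\sqrt{nm}$, and it defines a bipartite graph $\cG$ on the rows and columns. We let $n\to\infty$ with $r$ fixed and $m/n$ between two positive constants, while $\epsilon$ may depend on $n$. We write whp for ``with probability tending to one''.

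Let $\mu$ and $\nu$ be the empirical distributions of the $x_i$ and of the $y_j$, and put
\begin{equation}
A=\int xx^T d\mu,\qquad B=\int yy^T d\nu,\qquad s_j=\trc\,[(AB)^j].
\end{equation}
The eigenvalues $\theta_1\ge\dots\ge\theta_r$ of $AB$ are the squared singular values of $\M/\sqrt{nm}$. They are the quantities we estimate. Their power sums are the $s_j$, and we call $e_j$ their elementary symmetric functions, with $e_j=0$ for $j>r$.

A \emph{form} is a homogeneous polynomial on $\R^r$, and $\|f\|$ denotes the Euclidean norm of the coefficients of a polynomial $f$. The sequence of matrices is \emph{nondegenerate} if
\begin{enumerate}
\item[(i)] for every $k$, the moments $\int|x|^kd\mu$ and $\int|y|^kd\nu$ stay bounded as $n\to\infty$;
\item[(ii)] there is $\kappa>0$ such that, for all large $n$ and every quartic form $f$,
\begin{equation}
\int f^2d\mu\ge\kappa\|f\|^2,\qquad \int f^2d\nu\ge\kappa\|f\|^2 .
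\label{eq:nd}
\end{equation}
\end{enumerate}
It is \emph{strongly nondegenerate} if (\ref{eq:nd}) holds for all polynomials of degree at most four. The factors may be deterministic. Suppose instead that their rows are sampled independently from two fixed laws with finite moments of all orders. By the law of large numbers, nondegeneracy then holds almost surely unless a nonzero quartic form vanishes on one of the two supports. Strong nondegeneracy holds for all such laws with a density, and for those with iid coordinates taking at least five values. Factors with entries $\pm1$ are degenerate for $r\ge2$.

Estimators receive $n,m,p$ and the revealed entries, and nothing else. This restriction matters: if the factors are known to be standard Gaussian, the variance of the entries already gives $r$.

Rigorous spectral thresholds for matrix completion were obtained in \cite{BCN,SM}, and the count of negative eigenvalues of the Bethe Hessian was recently analyzed for sparse block models in \cite{DM}. Khetan and Oh \cite{KO} estimate Schatten $k$-norms from $O(nr^{1-2/k})$ entries by counting weighted closed walks. All these results use at least order $n$ observations.

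The closest precedent for our approach is due to Bickel, Chen and Levina \cite{BCL}, who estimate densities of trees in sparse networks. They show that these densities identify the underlying kernel when its eigenvalues are simple and no eigenfunction is orthogonal to the constants; see also \cite{SR}. Their mechanism is that the eigenfunctions can be reached by repeatedly applying the kernel to the constant function. This fails under symmetry. In the Gaussian model all limiting singular values coincide, and every function obtained from a rooted tree depends only on the length of the latent vector. For general graphs and kernels, tree densities determine only the fractional isomorphism class \cite{Dv,GR}, which determines neither the rank nor the spectrum.

Our method never recovers a singular vector. It uses the classical duality between forms and differential operators, in which powers of linear forms represent point evaluations \cite{Rez}. It is also inspired by the algebras of polynomials closed under the Laplacian studied by Mendes and Radeschi \cite{MR}.

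\section{Algorithm and motivation}
\label{sec:algo}

\subsection{The algorithm}

By a \emph{tree} $F$ we mean a finite tree whose vertices are alternately rows and columns, and whose edges carry labels $k_e\in\{0,\dots,4\}$. If it has $v_1$ rows, $v_2$ columns and $k$ edges, its \emph{density} and our estimate of it are
\begin{equation}
t(F)=\frac{1}{n^{v_1}m^{v_2}}\sum_{\phi}\prod_{e}\M_{\phi(e)}^{k_e},
\qquad
\hat t(F)=\frac{1}{n^{v_1}m^{v_2}p^{k}}\sum_{\phi:F\hookrightarrow\cG}\prod_{e}\M_{\phi(e)}^{k_e}.
\end{equation}
The first sum is over all maps sending rows to rows and columns to columns. The second is over those that are injective and send every edge into $E$.

The density $t(F)$ is an integral against one copy of $\mu$ per row and one copy of $\nu$ per column. If we leave one vertex, the root, unintegrated, we get a polynomial on $\R^r$ that we call a row or column \emph{tree function}. Multiplying two tree functions of the same kind glues their roots. The operators
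\begin{equation}
T_kg(x)=\int\ip{x}{y}^kg(y)\,d\nu(y),\qquad T_k^*f(y)=\int\ip{x}{y}^kf(x)\,d\mu(x)
\end{equation}
attach a new root by one edge, and their values are forms of degree $k$. We shall use the two one-edge functions
\begin{equation}
a(y)=T_2^*1(y)=y^TAy,\qquad b(x)=T_21(x)=x^TBx .
\end{equation}
Note that $s_1=\int b\,d\mu$ is a tree density.

Fix integers $R\ge1$ and $L\ge0$. Let $g_1,\dots,g_R$ be linear combinations of the column tree functions with at most $L$ edges, and let $c$ be the vector of all their coefficients. Define quadratic forms by
\begin{equation}
u_1=b,\qquad u_{j+1}=\frac14\Big[6\,T_2(ag_j)-s_1u_j-\Big(\int u_j\,d\mu\Big)b\Big],
\label{eq:rec}
\end{equation}
and set
\begin{equation}
\cL(c)=\sum_{j=1}^R\int(T_4g_j-bu_j)^2d\mu,\qquad \ell_j(c)=\int u_j\,d\mu\quad(1\le j\le R+1).
\end{equation}
Each $T_4g_j-bu_j$ is affine in $c$ and is a combination of tree functions with at most $L+3$ edges. Hence $\cL$ is quadratic in $c$ and the $\ell_j$ are affine. Their coefficients are explicit polynomials in the densities of trees with at most $2L+6$ edges, and these polynomials do not involve $r$. Replacing $t$ by $\hat t$ in them defines $\hat\cL$ and $\hat\ell_j$.

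\bigskip
\textbf{Algorithm}

If $\epsilon>1$, discard entries independently at random so that $\epsilon=1$. Go through the pairs $(R,L)$ with $R+L\le\log n$, in order of increasing $R+L$. For each pair:
\begin{enumerate}
\item Put $K=2L+7$ and $\lambda=n^{-1/(3K)}$. If $\epsilon<n^{-1/K}$, skip the pair. Otherwise compute $\hat t(F)$ for all trees with fewer than $K$ edges.
\item Find the minimizer $\hat c$ of $J(c)=\hat\cL(c)+\lambda(1+|c|^2)$. Skip the pair if $J$ is not strictly convex or if $J(\hat c)>\sqrt\lambda$.
\item Treat $\hat\ell_1(\hat c),\dots,\hat\ell_{R+1}(\hat c)$ as power sums, and compute $\hat e_1,\dots,\hat e_{R+1}$ by Newton's identities.
\item If $|\hat e_{R+1}|\le1/\log n<\hat e_R$, stop. Return $\hat r=R$ and the real parts $\hat\theta_1\ge\dots\ge\hat\theta_R$ of the roots of $z^R-\hat e_1z^{R-1}+\dots+(-1)^R\hat e_R$.
\end{enumerate}

\begin{theorem}
\label{th:main}
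Let $K_r=4\binom{r+4}{4}+5$. For every nondegenerate sequence of rank $r$, if $\epsilon\ge n^{-1/K_r}$, then whp
\begin{equation}
\hat r=r\qquad\text{and}\qquad\max_k|\hat\theta_k-\theta_k|=O(n^{-\gamma}),
\end{equation}
where $\gamma>0$ depends only on $r$. Apart from the final extraction of roots, the algorithm uses $O(|E|)$ operations whp, given the adjacency lists of $\cG$.

If $X$ and $Y$ are independent and each has iid entries, from a fixed law with finite moments of all orders and at least five points in its support, then $K_r$ may be replaced by $33$. If both laws are centered Gaussian, it may be replaced by $7$.
\end{theorem}

\subsection{Motivation from a differential identity}

Consider the operator $\Delta=\sum_{k,l}A_{kl}\partial_k\partial_l$, acting on polynomials in $x$. We know neither $A$ nor the coordinates. We can nevertheless apply $\Delta$ to any form written as $T_4g$, because $\Delta\ip{x}{y}^4=12\ip{x}{y}^2a(y)$ gives
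\begin{equation}
\Delta T_4g=12\,T_2(ag).
\label{eq:id1}
\end{equation}
If $g$ is a tree function, so is $T_2(ag)$. On the other hand, let $u(x)=x^TUx$ with $U$ symmetric. The product rule and $\trc(AU)=\int u\,d\mu$ give
\begin{equation}
\Delta(bu)=2s_1u+2\Big(\int u\,d\mu\Big)b+8\,\Gamma u,\qquad\text{where}\quad\Gamma u(x)=x^TBAUx .
\label{eq:id2}
\end{equation}
The last term is the one that creates cycles. Indeed $(BA)^{j-1}B$ is symmetric, so
\begin{equation}
\Gamma^{j-1}b(x)=x^T(BA)^{j-1}Bx,\qquad\int\Gamma^{j-1}b\,d\mu=s_j .
\label{eq:cyc}
\end{equation}
By (\ref{eq:id1}) and (\ref{eq:id2}), the recursion (\ref{eq:rec}) can be rewritten as
\begin{equation}
u_{j+1}=\Gamma u_j+\tfrac18\,\Delta\,(T_4g_j-bu_j).
\label{eq:key}
\end{equation}
So if we can solve $T_4g_j=bu_j$ with tree functions, then $\ell_j=s_j$. Nondegeneracy plays two roles. It makes $T_4$ invertible on quartic forms, and the Cayley--Hamilton theorem then expresses the solutions through trees. It also ensures that an equation that holds in $L^2(\mu)$, where we can test it, holds between polynomials, where we can differentiate it.

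As a check, let $\mu$ and $\nu$ be standard Gaussian. Then $b=|x|^2$, $T_41=3b^2$ and $T_2a=(r+2)b$. With $g_j=1/3$, equation (\ref{eq:rec}) gives $u_{j+1}=\frac14[2(r+2)-r-r]\,b=b$. Thus $\cL=0$ and $\ell_j=r=s_j$ for every $j$.

\section{Analysis of performance in detection}
\label{sec:analysis}

In this section we may assume $\epsilon\le1$. Constants may depend on $r$, $\kappa$, the moment bounds, the bounds on $m/n$ and the pair $(R,L)$, but not on $n$. By (i), the density of any fixed tree is bounded. So are the matrices of $T_k$, $T_k^*$, $\Delta$ and $\Gamma$ in the monomial bases.

\subsection{Proof of Theorem \ref{th:main}}

We first control the sampling error, by a standard second moment computation.

\begin{lemma}
\label{lem:stat}
For a fixed tree $F$ with $k$ edges, $\E(\hat t(F)-t(F))^2\le C/(n\epsilon^k)$.
\end{lemma}

\begin{proof}
Bound $|\M_{ij}|$ by $|x_i||y_j|$. A sum of products of entries over $v$ free indices is then bounded by a product of $v$ power sums, and is $O(n^v)$ by (i). The bias of $\hat t$ comes from the non-injective maps, so it is $O(1/n)$.

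For the variance, consider the terms of two injective maps. They are independent if the images share no edge. If the images share exactly $j\ge1$ edges, they share at least $j+1$ vertices, and both lie in $\cG$ with probability $p^{2k-j}$. Such pairs contribute
\[
O\Big(\frac{n^{2(k+1)-(j+1)}p^{2k-j}}{n^{2(k+1)}p^{2k}}\Big)=O\Big(\frac1{n\epsilon^j}\Big).
\]
Summing over $j\le k$ proves the lemma.
\end{proof}

Next we show that a small loss certifies the result, whatever the pair $(R,L)$.

\begin{lemma}
\label{lem:sound}
For every $c$ and every $j\le R+1$, we have $|\ell_j(c)-s_j|\le C\sqrt{\cL(c)}$. Moreover $e_1,\dots,e_r$ are bounded away from zero.
\end{lemma}

\begin{proof}
The residual $T_4g_j-bu_j$ is a quartic form. By (\ref{eq:nd}), its norm is at most $\sqrt{\cL(c)/\kappa}$. Induction on (\ref{eq:key}) gives $\|u_j-\Gamma^{j-1}b\|\le C\sqrt{\cL(c)}$, and (\ref{eq:cyc}) gives the first claim.

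For the second, let $f(x)=\ip{v}{x}$ with $|v|=1$. Then $\|f^4\|\ge r^{-2}$, so
\[
\kappa r^{-4}\le\int f^8d\mu\le\Big(\int f^2d\mu\Big)^{1/2}\Big(\int f^{14}d\mu\Big)^{1/2}.
\]
Hence $\lambda_{\min}(A)$ is bounded away from zero. The same holds for $B$, and $\theta_r\ge\lambda_{\min}(A)\lambda_{\min}(B)$.
\end{proof}

The main step is to show that the loss can be made to vanish. Let $D=\binom{r+4}{4}$, the dimension of the space of polynomials of degree at most four.

\begin{lemma}
\label{lem:exist}
For $R=r$ and $L=2D-1$, there is $c^*$ with $|c^*|\le C$ and $\cL(c^*)=0$.
\end{lemma}

\begin{proof}
Let $V$ be the space of pairs $(u,g)$, where $u$ is a quadratic form in $x$ and $g$ is a quartic form in $y$. Its dimension $d$ is at most $D$. Define two operators on $V$ by
\begin{align*}
\cA_0(u,g)&=\big(u,\ T_4^*(T_4g-bu)\big),\\
\cA_1(u,g)&=\Big(\tfrac14\big[6T_2(ag)-s_1u-({\textstyle\int}u\,d\mu)\,b\big],\ 0\Big).
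\end{align*}
On quartic forms, $T_4$ has matrix $\Lambda G_\nu$ and $T_4^*$ has matrix $\Lambda G_\mu$. Here $\Lambda$ is the diagonal matrix of multinomial coefficients, and $G_\mu,G_\nu$ are the Gram matrices of the quartic monomials. By (\ref{eq:nd}), $G_\mu,G_\nu\succeq\kappa I$. Since $\cA_0$ is block triangular, $\det\cA_0=\det(T_4^*T_4)$ is bounded away from zero.

We may therefore define $w_j=(u_j,g_j)\in V$ by
\[
\cA_0w_1=(b,0),\qquad\cA_0w_{j+1}=\cA_1w_j .
\]
The first components of these equations are the recursion (\ref{eq:rec}). The second components say that $T_4^*(T_4g_j-bu_j)=0$. As $T_4^*$ is injective on quartic forms, $T_4g_j=bu_j$. It remains to write the $g_j$ in terms of small trees.

Put $\cA(z)=\cA_0-z\cA_1$. As formal power series, $\sum_{j\ge1}z^{j-1}w_j=\cA(z)^{-1}(b,0)$. The Cayley--Hamilton theorem gives
\[
\cA(z)^{-1}=\sum_{k=0}^{d-1}\frac{q_k(z)}{\det\cA(z)}\,\cA(z)^k,
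\]
where the $q_k$ are, up to sign, coefficients of the characteristic polynomial of $\cA(z)$. Both $q_k(z)$ and $\det\cA(z)$ are polynomials in $z$ with bounded coefficients, and $\det\cA(0)$ is bounded away from zero. So the first $r$ Taylor coefficients of each ratio are bounded. It follows that $w_1,\dots,w_r$ are bounded linear combinations of products of at most $d-1$ operators $\cA_0,\cA_1$, applied to $(b,0)$.

Each of the two operators sends bounded combinations of tree functions to bounded combinations of tree functions with at most two more edges. The function $b$ has one edge. Thus every $g_j$ with $j\le r$ is a bounded combination of tree functions with at most $2d-1$ edges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $L_*=2D-1$, so that $2L_*+7=K_r$. Only boundedly many pairs come no later than $(r,L_*)$. Consider one of them that is not skipped in step 1. Its trees have $k\le K-1$ edges, so $n\epsilon^k\ge n^{1/K}$. By Lemma \ref{lem:stat}, whp all their densities are estimated within $n^{-2/(5K)}=o(\lambda)$. On this event, for large $n$ and all $c$,
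\[
|\hat\cL(c)-\cL(c)|\le\tfrac\lambda2(1+|c|^2),\qquad|\hat\ell_j(c)-\ell_j(c)|\le\lambda\sqrt{1+|c|^2}.
\]
Consequently
\begin{equation}
\cL(c)+\tfrac\lambda2(1+|c|^2)\le J(c)\le\cL(c)+\tfrac{3\lambda}2(1+|c|^2).
\label{eq:sand}
\end{equation}
In particular $J$ is strictly convex, and Lemma \ref{lem:sound} gives $|\hat\ell_j(c)-s_j|\le C\sqrt{J(c)}$.

If the pair passes step 2, we obtain $|\hat e_j-e_j|=O(\lambda^{1/4})$ for $j\le R+1$. Now $e_j$ is bounded away from zero for $j\le r$ and vanishes for $j>r$. So the algorithm stops at such a pair if and only if $R=r$. The pair $(r,L_*)$ passes step 1 by assumption. It passes step 2 because Lemma \ref{lem:exist} and (\ref{eq:sand}) give $J(\hat c)\le J(c^*)=O(\lambda)$. Hence the algorithm stops no later than this pair, and returns $\hat r=r$.

If two monic polynomials of degree $r$ have bounded coefficients that differ by at most $\delta$, their roots can be matched within $O(\delta^{1/r})$ \cite[Ch.~VIII]{Bh}. This gives the bound on $\hat\theta_k-\theta_k$. For the running time, we list embeddings by extending them one edge at a time. Lemma \ref{lem:stat} with all labels zero shows that each tree with $k\ge1$ edges that we use has $O(n\epsilon^k)=O(|E|)$ embeddings whp.

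Suppose now that the factors have iid entries. Apply the proof of Lemma \ref{lem:exist} with the two limiting product laws in place of $\mu,\nu$. These laws are invariant under permutations of the coordinates. So $\cA_0$ and $\cA_1$ preserve the subspace of pairs of symmetric forms, which contains $(b,0)$ and has dimension at most $2+5=7$. We obtain a fixed vector $c^*$, for $L=13$, at which the limiting loss vanishes. If the entries are centered Gaussian with variances $\alpha$ and $\beta$, we can take $L=0$ and $g_j=(\alpha\beta)^{j-1}/3$.

In both cases the actual loss $\cL(c^*)$ is a fixed polynomial in finitely many empirical moments. By the law of the iterated logarithm it is almost surely $O(n^{-1/3})=O(\lambda)$. The argument above therefore applies with $L_*=13$ or $L_*=0$.
\end{proof}

\subsection{Noise of unknown law}

The same method builds a signed combination of columns that behaves like the column $y=0$. Its entries are pure noise, so it reveals the moments of the noise.

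\begin{theorem}
\label{th:noise}
Suppose that we observe $\M_{ij}+\xi_{ij}$ on $E$. Let the $\xi_{ij}$ be iid, independent of everything else, with a fixed unknown law that has a finite eighth moment. If the sequence is strongly nondegenerate and $\epsilon\ge n^{-1/K_r}$, then a modified algorithm satisfies the conclusions of the first paragraph of Theorem \ref{th:main}.
\end{theorem}

\begin{proof}
Let $\zeta_l=\E\xi^l$. Define noisy operators $\tilde T_l$, noisy tree functions and noisy densities by replacing the kernel $\ip xy^l$ with
\[
\E(\ip xy+\xi)^l=\sum_{k\le l}\binom lk\zeta_{l-k}\ip xy^k .
\]
Computed from the noisy entries, $\hat t(F)$ estimates the noisy density as in Lemma \ref{lem:stat}. The proof is unchanged, since no $\xi_{ij}$ appears to a power above eight. The displayed relation is unitriangular. So every true density or tree function is a combination of noisy ones of the same shape, with coefficients that are explicit polynomials in $\zeta_1,\dots,\zeta_4$.

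We insert one step after step 1. Let $g$ be a combination, with coefficients $c$, of noisy column tree functions with at most $L$ edges. For $\omega\in\R^4$ put
\[
\cL_0(c,\omega)=\Big(\int g\,d\nu-1\Big)^2+\sum_{l=1}^4\int(\tilde T_lg-\omega_l)^2d\mu .
\]
Minimize $J_0=\hat\cL_0+\lambda(1+|c|^2+|\omega|^2)$. Skip the pair unless $J_0$ is strictly convex with minimum at most $\sqrt\lambda$.

The analogue of (\ref{eq:sand}) holds whp, so at a pair that is kept the minimizer has $\cL_0\le\sqrt\lambda$. The polynomial $\tilde T_lg-\omega_l$ has degree at most four and constant term $\zeta_l\int g\,d\nu-\omega_l$. Strong nondegeneracy then gives $|\omega_l-\zeta_l|=O(\lambda^{1/4})$. Substituting $\omega$ for $\zeta$, we obtain the true densities within $O(\lambda^{1/4})$. We run steps 2 to 4 on these estimates, with $\lambda^{1/5}$ in place of $\lambda$. The errors are $o(\lambda^{1/5})$, so the proof of Theorem \ref{th:main} applies.

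It remains to check that pairs with $L=2D-1$ survive the new step. Let $T=T_0+\dots+T_4$, acting on polynomials of degree at most four. As in Lemma \ref{lem:exist}, the determinants of $T$ and $T^*$ are bounded away from zero. By the Cayley--Hamilton theorem, $g=(T^*T)^{-1}T^*1$ is a bounded combination of the functions $(T^*T)^kT^*1$ with $k<D$. These are sums of tree functions with at most $2D-1$ edges. Comparing degrees in $Tg=1$ gives $\int g\,d\nu=1$ and $T_1g=\dots=T_4g=0$. Hence $\tilde T_lg=\zeta_l$. So $\cL_0$ vanishes at a bounded point, and $\min J_0=O(\lambda)$.
\end{proof}

\subsection{Smooth densities}

For smooth laws, a Fourier inversion can replace the Cayley--Hamilton theorem, and trees with $2r+1$ edges suffice.

\begin{theorem}
\label{th:smooth}
Let the rows of $X$ and $Y$ be sampled independently from two fixed unknown Schwartz densities on $\R^r$ that do not vanish at the origin. Then $r$ can be estimated consistently if $\epsilon n\to\infty$, and $\theta_1,\dots,\theta_r$ can be estimated consistently if $\epsilon\,n^{1/(2r+1)}\to\infty$.
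\end{theorem}

\begin{proof}
Call the densities $f$ and $h$. By the law of large numbers it is enough to estimate the $s_k$ of these densities. Consider the double star formed by the entries $\M_{00}$, $\M_{i0}$ and $\M_{0j}$ for $1\le i,j\le r$, where the indices stand for distinct rows and distinct columns. For $\sigma,\tau\in[-1,1]^r$ and $t\ge1$, put
\[
\Psi_t(\sigma,\tau)=\E\exp\Big(\mathrm it^2\M_{00}+\mathrm it\sum_i\sigma_i\M_{i0}+\mathrm it\sum_j\tau_j\M_{0j}\Big).
\]
Let $U=\sum_i\sigma_ix_i$, $V=\sum_j\tau_jy_j$ and $\hat f(w)=\int e^{\mathrm i\ip xw}f(x)dx$. Integrate over $x_0$, and substitute $w=t^2y_0+tV$. This gives
\[
t^{2r}\Psi_t(\sigma,\tau)=\E\Big[e^{-\mathrm i\ip UV}\int\hat f(w)\,e^{\mathrm i\ip Uw/t}\,h\Big(\frac w{t^2}-\frac Vt\Big)dw\Big].
\]
Since $h$ is bounded and Lipschitz and $\hat f$ decays rapidly,
\begin{equation}
t^{2r}\Psi_t(\sigma,\tau)=(2\pi)^rf(0)h(0)\,\varphi(\sigma,\tau)+O(1/t),
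\qquad
\varphi(\sigma,\tau)=\E\prod_{i,j=1}^re^{-\mathrm i\sigma_i\tau_j\M_{ij}} .
\label{eq:four}
\end{equation}
Thus the double star gives access to an $r\times r$ block of entries, none of which belongs to it.

For $k\le r$, the Taylor coefficient of $\sigma_1^2\cdots\sigma_k^2\tau_1^2\cdots\tau_k^2$ in $\varphi$ is
\[
(-1)^k\sum_{(d_{ij})}\E\prod_{i,j\le k}\frac{\M_{ij}^{d_{ij}}}{d_{ij}!}.
\]
The sum is over $k\times k$ arrays of nonnegative integers with all row and column sums equal to two. Each array is a disjoint union of cycles, with a double edge counted as a cycle. The product of the entries along a cycle through $l$ rows has expectation $s_l$. So the coefficient is a nonzero multiple of $s_k$ plus an explicit polynomial in $s_1,\dots,s_{k-1}$. These $r$ coefficients therefore determine the spectrum, and do so continuously.

We turn to estimation. Take a largest family of vertex-disjoint copies in $\cG$ of a given tree with $k$ edges, chosen from $\cG$ alone. If $n\epsilon^k\to\infty$, its size $N$ tends to infinity in probability. To see this, apply Lemma \ref{lem:stat} with zero labels to any fixed number of disjoint diagonal blocks. Given $\cG$, the entries on the $N$ copies are iid. With $t=\log N$, empirical means over the copies have error $O(N^{-1/2})$ in probability, which is smaller than every power of $1/t$.

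The value $\Psi_t(0,0)$ involves a single edge, and (\ref{eq:four}) gives $\Psi_t(0,0)/\Psi_{2t}(0,0)\to4^r$. This yields $r$ when $\epsilon n\to\infty$. Once $r$ is known, double stars give $\varphi(\sigma,\tau)$ within $O(1/t)$, as the ratio $\Psi_t(\sigma,\tau)/\Psi_t(0,0)$. Finite differences with step $\delta=t^{-1/(5r)}$ then give the required Taylor coefficients with error $O(\delta+\delta^{-4r}/t)$, which tends to zero.
\end{proof}

\section{Limits of detection}
\label{sec:limits}

All models in this section have independent rows, sampled from one law for $X$ and another for $Y$. The \emph{distance} between two models is the total variation distance between the laws of the observations $(E,\M|_E)$. If it tends to zero, no test separates the models.

\subsection{The exponent tends to one}

\begin{theorem}
\label{th:lower}
(a) For every $r\ge2$, there are two models as in Theorem \ref{th:smooth}, of rank $r$ and with different limiting singular values, whose distance tends to zero if $\epsilon=o(n^{-1/r})$.

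(b) For every $r\ge4$, there are two nondegenerate models with finitely supported laws, of ranks $r$ and $r+1$, whose distance tends to zero if $\epsilon=o(n^{-2/(r-1)})$.
\end{theorem}

\begin{proof}
The expected number of trees with $k$ edges in $\cG$ is $O(n\epsilon^k)$. So if $n\epsilon^k\to0$, whp every component of $\cG$ has at most $k$ vertices. Given $\cG$, the entries in different components are independent. It is thus enough to match the two laws on every submatrix with at most $k$ rows and columns in total.

(a) We use moment matching, with $k=r$. Take a monic polynomial with $r$ distinct roots in $(0,1/r)$, and change its constant term slightly. The old and new roots define diagonal matrices $H$ and $H'$ with entries in $(0,1/r)$. They have different spectra, but $\trc H^l=\trc H'^l$ for $l<r$.

Let $x$ be standard Gaussian. Let $y$ have density $1-\trc H+y^THy$ with respect to the standard Gaussian, or the same with $H'$. These laws have positive Schwartz densities. Their limiting matrices are $A=I$, and $B=I+2H$ or $I+2H'$.

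Consider a submatrix with $q\le r-1$ columns. Since $x$ is rotation invariant, we may rotate $y_1,\dots,y_q$ by a common Haar orthogonal matrix $O$ without changing the law of the entries. Their joint density with respect to the Gaussian becomes
\[
\E_O\prod_{j\le q}\big(1-\trc H+y_j^TOHO^Ty_j\big).
\]
This is a conjugation invariant polynomial of degree at most $q$ in the symmetric matrix $H$. It depends only on $\trc H,\dots,\trc H^q$, so it is the same for $H'$.

(b) We hide a sign along a long cycle, in the spirit of \cite{CFI}. Let $N=r+1$. Let $Z_\pm$ be the $N\times N$ matrix with $1$ on the diagonal, $-1$ just above it, $\mp1$ in the lower left corner, and $0$ elsewhere. The kernel of $Z_+$ consists of the constant vectors, and $Z_-$ is invertible. So their ranks are $r$ and $r+1$.

Let each of the vectors $u_i,v_j\in\R^N$ be a sum of four standard basis vectors with independent uniform indices and signs. Put $\M_{ij}=u_i^TZ_\pm v_j$. Writing $Z_\pm=PQ^T$ with $P,Q$ of full column rank, the factors are $x_i=P^Tu_i$ and $y_j=Q^Tv_j$. By the polarization identity, a quartic form that vanishes on all signed sums of four basis vectors is zero. Since $P^T$ and $Q^T$ are onto, both models are nondegenerate.

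Consider a submatrix with fewer than $N/4$ rows, and condition on the indices of all the basis vectors. Some index is used by none of its $u_i$. We may set the corresponding row of $Z_\pm$ to zero without changing the submatrix. The nonzero entries of $Z_\pm$ form one cycle in the bipartite graph of its rows and columns, and after this deletion they form a path. The two truncated matrices therefore differ by sign changes of rows and columns. These are absorbed by the random signs, so the two laws agree. The same holds with fewer than $N/4$ columns.

We may thus take $k=2\lceil N/4\rceil-1$, which is at least $(r-1)/2$.
\end{proof}

Theorems \ref{th:smooth} and \ref{th:lower}(a) place the optimal exponent for the singular values, in the smooth class, between $1-1/r$ and $1-1/(2r+1)$. The lower value is exact if $x$ is known to be centered Gaussian. Indeed, stars with at most $r$ edges give the first $r$ moments of $x^TBx$, and its $k$-th cumulant is then $2^{k-1}(k-1)!\,s_k$.

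\subsection{Degenerate matrices need linearly many entries}

Write the rows of the standard Gaussian model as $x_i=(x_i',\alpha_i)$ and $y_j=(y_j',\beta_j)$, with $x_i',y_j'\in\R^{r-1}$. The \emph{split model} has rows
\begin{equation}
x_i=(x_i',\alpha_i,\pm\alpha_i),\qquad y_j=(y_j',\beta_j,0)\ \text{ or }\ (y_j',0,\beta_j),
\end{equation}
where all choices are fair and independent. Its rank is $r+1$ whp, and its $\theta_k$ tend to $1,\dots,1,\frac12,\frac12$. It satisfies (i), but not (ii). We assume $m\le n$; otherwise we transpose the construction.

\begin{theorem}
\label{th:deg}
There is an absolute constant $C$ such that, for all $n\ge m$, $r$ and $\epsilon$, the distance between the Gaussian model of rank $r$ and the split model is at most $C(\epsilon/r)^2$.
\end{theorem}

\begin{proof}
We may assume $\epsilon\le r/16$. We treat the first $r-1$ coordinates as noise. In both models
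\[
\M_{ij}=\ip{x_i'}{y_j'}+S_{ij}v_{ij},\qquad v_{ij}=|\alpha_i\beta_j|,\qquad S_{ij}=\chi_{ij}\operatorname{sgn}(\alpha_i)\operatorname{sgn}(\beta_j).
\]
The signs $\chi_{ij}$ are independent of all the Gaussian variables, and they equal $1$ in the Gaussian model.

Condition on $E$ and on all $y_j'$, $|\alpha_i|$ and $|\beta_j|$. These have the same law in both models. The revealed terms $\ip{x_i'}{y_j'}$ in row $i$ then form a Gaussian vector, independently for each row. Its covariance $W_i$ is the Gram matrix of the corresponding $y_j'$. Let $\delta_i$ be the smallest eigenvalue of $W_i$, and put
\[
z_{ij}=S_{ij}v_{ij}+\sqrt{\delta_i}\,N_{ij},
\]
with $N_{ij}$ iid standard Gaussian. The observations can be simulated from $z$ by adding Gaussian noise of covariance $W_i-\delta_iI$. So it suffices to compare the two laws of $z$.

Let $\mathbb Q$ be the law of $z$ when the $S_e$ are independent fair signs, and let $\psi_e=\E_{\mathbb Q}[S_e\mid z_e]$. For $e=(i,j)$ and $\delta_i>0$ we have $\psi_e=\tanh(v_ez_e/\delta_i)$. From $|\tanh u|\le\min(1,|u|)$ we get
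\begin{equation}
q_e:=\E_{\mathbb Q}\psi_e^2\le\min(1,2v_e^2/\delta_i),
\label{eq:q}
\end{equation}
and the bound $q_e\le1$ also holds when $\delta_i=0$. In either model the density of $z$ with respect to $\mathbb Q$ is $\E_S\prod_e(1+S_e\psi_e)$. Under $\mathbb Q$ the $\psi_e$ are independent and centered. As in the high temperature expansion of the Ising model, the $\chi^2$ divergence from $\mathbb Q$ is therefore
\[
\sum_{\emptyset\ne I\subseteq E}\Big(\E\prod_{e\in I}S_e\Big)^2\prod_{e\in I}q_e .
\]
A term vanishes unless all degrees in $I$ are even, and then $I$ is an edge-disjoint union of cycles. So the divergence is at most $e^\Sigma-1$, where $\Sigma$ is the sum of $\prod_eq_e$ over the cycles of $\cG$. The conditional distance between the two models is thus at most
\begin{equation}
\min\big(1,\sqrt{e^\Sigma-1}\big)\le\sqrt{2\min(1,\Sigma)} .
\label{eq:tv}
\end{equation}

Now condition only on the column data $\mathcal Y=(y_j',|\beta_j|)_j$. Define a symmetric $m\times m$ matrix with zero diagonal by
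\[
\Phi_{jj'}=\E\big[q_{1j}q_{1j'}\mid\mathcal Y,\ (1,j)\in E,\ (1,j')\in E\big]\qquad(j\ne j'),
\]
and put $w=np^2\|\Phi\|_F=\epsilon^2\|\Phi\|_F/m$, with the Frobenius norm. Given $\mathcal Y$ the rows are independent, so
\[
\E[\Sigma\mid\mathcal Y]\le\sum_{k\ge2}(np^2)^k\trc\Phi^k\le\sum_{k\ge2}w^k .
\]
Treating $w\le1/2$ and $w>1/2$ separately gives $\E\min(1,\Sigma)\le4\,\E w^2$.

It remains to bound $\E\Phi_{jj'}^2$. Given that two specified entries of row $1$ are revealed, its degree $d$ is $2$ plus a binomial variable of mean at most $r/16$. So $d\le r/4$ except with probability $Ce^{-r/C}$. The smallest singular value of a $d\times(r-1)$ standard Gaussian matrix, with $d\le r-1$, is at least $\sqrt{r-1}-\sqrt d-s$ except with probability $e^{-s^2/2}$ \cite{DS}. Taking $s=\sqrt r/4$, we get $\delta_1\ge r/25$ except with probability $Ce^{-r/C}$. Bounded values of $r$ are covered by enlarging $C$. By Jensen's inequality and (\ref{eq:q}),
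\[
\E\Phi_{jj'}^2\le(50/r)^4\,\E[\alpha_1^8\beta_j^4\beta_{j'}^4]+Ce^{-r/C}\le C'/r^4 .
\]
Hence $\E w^2\le C'(\epsilon/r)^4$, and averaging (\ref{eq:tv}) proves the theorem.
\end{proof}

\subsection{Trees do not determine the model}

One might try to prove Theorem \ref{th:main} by first learning the two laws from trees, up to a change of basis. This is impossible, even for positive Schwartz densities. Ferus, Karcher and M\"unzner \cite{FKM} constructed, in suitable dimensions, pairs of quartic forms $\Omega$ that are not related by an orthogonal map but satisfy the same equations
\[
|\nabla\Omega|^2=16|x|^6,\qquad\nabla^2\Omega=c\,|x|^2 .
\]
By Euler's identity, $|\Omega|\le|x|^4$. Let $x$ have the standard Gaussian law $\gamma_r$, and let $y$ have density proportional to $1+|y|^4+\Omega(y)$ with respect to $\gamma_r$.

The Laplacian acts on polynomials in $|x|^2$ and $\Omega$ by the same formula for both forms. Moreover, for every polynomial $P$,
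\[
\int e^{\ip xy}P(y)\,d\gamma_r(y)=e^{|x|^2/2}\,(e^{\nabla^2/2}P)(x).
\]
By induction, every tree function of these laws, with arbitrary integer labels $k_e\ge0$, is the same polynomial in $|x|^2$ and $\Omega$ in both models. So the entries on any forest have the same moments. They have exponential tails, hence the same law. Yet a change of basis that preserves $\gamma_r$ is orthogonal, so the two models are not equivalent.

\section{Conclusion}

For nondegenerate matrices of fixed rank, the rank and all singular values can be estimated from polynomially fewer entries than there are rows, without knowing the distribution of the factors. The reason is an identity that expresses cycle sums through tree sums, even in cases where trees do not identify the model. The spectral transition of \cite{SKZ} is therefore not an information theoretic one on this class. Its scale $r\sqrt{nm}$ is nevertheless necessary when degenerate matrices are admitted.

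These results are asymptotic. The constants in Theorem \ref{th:main} grow quickly with $r$ and $1/\kappa$, and we do not claim that the algorithm competes with MaCBetH at practical sizes. For the whole nondegenerate class, the gap between one and the optimal exponent is only known to lie between order $r^{-4}$ and order $r^{-1}$. It also remains open whether nondegeneracy of a single factor is enough, and at which value of $\epsilon/r$ the Gaussian and split models become reliably distinguishable.

\end{document}
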